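# Privacy Amplification by Iteration from Plain Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

The last iterate of noisy stochastic gradient descent (SGD) protects a training point better when that point is used early. Berthier quantified this effect for smooth, non-convex losses, using shifted Rényi divergences. Later proofs use a coupled auxiliary process. We obtain the same bound, with the same constant, by adding an explicit multiple of the sensitive gradient to each iterate. After this translation, the algorithm is an ordinary composition of Gaussian mechanisms, whose sensitivities follow from one triangle inequality. We also recover the bound for general noise distributions, and remove a logarithmic factor from one of the rates for shuffled data.

**Keywords:** Rényi differential privacy, amplification by iteration, non-convex losses, composition.

## Contents

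- Introduction
- 1 Rényi Differential Privacy
- 2 Application to Noisy SGD
- 3 Smooth Objective by Translation\*
- Conclusion
- A Missing Proofs

## Introduction

A trained model is usually published without the iterates that led to it. The noise injected after a data point has been used should then help to hide that point. Feldman, Mironov, Talwar and Thakurta [8] proved this for smooth convex losses, and Berthier [5] extended their analysis to smooth non-convex losses. The main privacy theorem of that report, its theorem 3.6, bounds what one epoch of noisy SGD reveals about its $t$-th data point.

The composition theorem seems unable to give such a result. Applied to the iterates, it charges the full cost of step $t$ and gains nothing from later steps, so several dedicated tools have been developed. Yet composition can be applied to any sequence that ends at the published model. In the setting of [5], a suitable sequence can be written in closed form, and no other tool is needed.

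We first recall the composition theorem and review the existing proofs. We then prove theorem 3.6 of [5] and deduce its proposition 3.1 on shuffling. The report relies on a more abstract statement, its theorem 3.5. Our argument bypasses it, but we also prove it in full, by shortening a known argument. The conjectures of [5] are not considered. As in that report, a \* separates the contribution from the background material.

## 1 Rényi Differential Privacy

### 1.1 Definition

For $\alpha>1$, the Rényi divergence between two probability distributions is
$$D_\alpha(\mu\|\nu):=\frac1{\alpha-1}\log\int\Big(\frac{\mathrm d\mu}{\mathrm d\nu}\Big)^\alpha\mathrm d\nu ,$$
or $+\infty$ if the density does not exist. Random variables stand for their distributions.

**Definition 1.1** (Rényi differential privacy [12])**.** *An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-RDP for its $t$-th data point if $D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\varepsilon$ whenever the datasets $\mathcal D$ and $\mathcal D'$ differ only at index $t$. It is $(\alpha,\varepsilon)$-RDP if this holds for every $t$.*

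The cost of hiding a displacement of size $a$ with noise $N\sim\zeta$ is
$$R_\alpha(\zeta,a):=\sup_{\|v\|\le a}D_\alpha(N+v\,\|\,N).$$
For $\zeta=\mathcal N(0,\tau^2I_d)$, it equals $\alpha a^2/(2\tau^2)$ [12].

### 1.2 Properties

We use only post-processing and adaptive composition [12], in the following standard form. A proof is recalled in the appendix. Throughout, maps are measurable and the state space is $\mathbb R^d$, or more generally a separable Banach space.

**Lemma 1.1** (Composition)**.** *Let $N_k\sim\zeta_k$ be independent. From a common starting point $U_0=U'_0$, define for $k=1,\dots,n$:*
$$U_k=f_k(U_0,\dots,U_{k-1})+N_k,\qquad U'_k=f'_k(U'_0,\dots,U'_{k-1})+N_k .$$
*Suppose that step $k$ has sensitivity at most $a_k$, that is, $\|f_k(u)-f'_k(u)\|\le a_k$ for every history $u$. Then*
$$D_\alpha(U_n\|U'_n)\le D_\alpha\big((U_0,\dots,U_n)\,\|\,(U'_0,\dots,U'_n)\big)\le\sum_{k=1}^nR_\alpha(\zeta_k,a_k).$$

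## 2 Application to Noisy SGD

### 2.1 Setting

Given a dataset $(x_1,\dots,x_n)$, a starting point $\theta_0\in\mathbb R^d$ and a learning rate $\gamma>0$, one epoch of noisy SGD computes
$$\theta_k=\theta_{k-1}-\gamma\big(\nabla\ell(\theta_{k-1},x_k)+Z_k\big),\qquad k=1,\dots,n, \tag{1}$$
with independent $Z_k\sim\mathcal N(0,\sigma^2I_d)$, and returns $\theta_n$. The assumptions are those of [5]:

- *bounded gradients:* $\|\nabla\ell(\theta,x)\|\le L$ for all $\theta$ and $x$;
- *smoothness:* $\nabla\ell(\cdot,x)$ is $\beta$-Lipschitz for all $x$, with $\beta>0$.

We write $C:=1+\gamma\beta$. Lemma 1.1 applied directly to (1) gives $\varepsilon=2\alpha L^2/\sigma^2$ for every data point, with no amplification.

### 2.2 Main Approaches

Two families of proofs are relevant here.

**Shifted divergences.** The proofs in [8] and [5] follow the quantity
$$D^{(z)}_\alpha(\mu\|\nu):=\inf_{\mu':\,W_\infty(\mu,\mu')\le z}D_\alpha(\mu'\|\nu),$$
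where $W_\infty(\mu,\mu')\le z$ means that $\mu$ and $\mu'$ can be coupled at distance at most $z$. One lemma describes the effect of noise on it, and another the effect of a Lipschitz map. An induction combines them, and the shifts are then optimized. The non-convex analyses of Kong and Ribero [11] and of Chien and Li [7] also take this route.

**Couplings and interpolation.** Balle, Barthe, Gaboardi and Geumlek [4] replace the infimum by explicit couplings. The simplest proofs we know are those of Altschuler and Chewi [1] and of Bok, Su and Altschuler [6], which are discrete versions of a coupling of Arnaudon, Thalmaier and Wang [3]. They define a third process recursively, so that it starts on one run and ends on the other. They bound its distance to the target run by induction, and its divergence by an adapted composition rule.

We borrow from a neighboring line of work. Deterministic translations of trajectories are used for stochastic differential equations by Guillin and Wang [9] and by Wang [13]. The closest argument to ours is that of Altschuler and Chewi [2, section 3], who compare a Markov chain with its own translate, using the same one-step triangle inequality. Their translation grows from zero, and their bound involves $1-\gamma\beta$. Ours decreases to zero along the sensitive gradient. To our knowledge, it has not been observed that this gives amplification by iteration with the exact constant of [5].

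## 3 Smooth Objective by Translation\*

### 3.1 Main Idea

Suppose first that the losses are linear, and that $m$ steps remain when $x_t$ is reached. Its gradient could be applied in $m$ equal instalments without changing $\theta_n$. Each instalment has $1/m$ of the original sensitivity, so composition gives $m\times1/m^2=1/m$ of the original cost.

For a general loss, we pay the gradient in instalments but still evaluate all later gradients at the true iterates. The output is again unchanged, and the resulting sequence resembles the virtual iterates of error feedback [10]. Seen from this sequence, the later gradients depend on $x_t$ through the unpaid balance. By smoothness, this adds $\gamma\beta$ times the balance to the sensitivity of each step, like interest on a loan.

### 3.2 Privacy of One Epoch

**Theorem 3.1** (theorem 3.6 of [5])**.** *Let $1\le t\le n$ and $m=n-t+1$. For every $\alpha>1$, one epoch of noisy SGD is $\big(\alpha,\frac{2\alpha L^2}{\sigma^2}\kappa_m\big)$-RDP for its $t$-th data point, where*
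$$\kappa_m:=\frac{1-C^{-2}}{1-C^{-2m}}=\Big(\sum_{j=0}^{m-1}C^{-2j}\Big)^{-1}.$$

*Proof.* Take numbers $1\ge w_0\ge\dots\ge w_{m-1}=0$. Let $g:=\nabla\ell(\theta_{t-1},x_t)$ and
$$y_k:=\theta_k\quad(k<t),\qquad y_{t+j}:=\theta_{t+j}+\gamma w_j\,g\quad(0\le j<m).$$
Then $y_n=\theta_n$. The steps before $t$ do not involve $x_t$. By (1), the others are
$$\begin{aligned}
y_t&=y_{t-1}-\gamma\big[(1-w_0)\,g\big]-\gamma Z_t,\\
y_{t+j}&=y_{t+j-1}-\gamma\big[(w_{j-1}-w_j)\,g+\nabla\ell(y_{t+j-1}-\gamma w_{j-1}g,\;x_{t+j})\big]-\gamma Z_{t+j}.
\end{aligned}$$
Fix the past values of $y$ and change $x_t$. In the brackets, only $g=\nabla\ell(y_{t-1},x_t)$ changes, and it moves by at most $2L$. Step $t+j$ therefore has sensitivity at most $2\gamma Lb_j$, with
$$b_0=1-w_0,\qquad b_j=(w_{j-1}-w_j)+\gamma\beta w_{j-1}=Cw_{j-1}-w_j\quad(j\ge1).$$
Lemma 1.1 gives RDP with $\varepsilon=\frac{2\alpha L^2}{\sigma^2}\sum_jb_j^2$. Now choose
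$$w_j=\frac{C^{-j-2}-C^{\,j-2m}}{1-C^{-2m}} .$$
These numbers decrease from $w_0=1-\kappa_m$ to $w_{m-1}=0$, and substitution gives $b_j=\kappa_mC^{-j}$. Hence $\sum_jb_j^2=\kappa_m^2\sum_jC^{-2j}=\kappa_m$. □

The geometric profile of the $b_j$ is the one found by quadratic programming in [5]. The proof also shows that the whole sequence $(y_k)$ can be published at the same privacy cost.

We used only that $g$ moves by at most $2L$ and that the later gradients are $\beta$-Lipschitz. Under these two hypotheses the bound is attained. In dimension one, take zero losses before step $t$, the loss $\pm L\theta$ at step $t$, and the loss $-\beta\theta^2/2$ afterwards. The two outputs are Gaussian, with means $2\gamma LC^{m-1}$ apart and variance $\gamma^2\sigma^2\sum_{j<m}C^{2j}$. Their divergence is exactly $2\alpha L^2\kappa_m/\sigma^2$.

### 3.3 Shuffling and Small Learning Rates

Shuffling makes the position of the sensitive point uniform. In the high noise regime considered in [8, 5], one formula covers all learning rates. Its proof is in the appendix.

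**Proposition 3.1** (Privacy after shuffling)**.** *If $\sigma^2\ge2\alpha(\alpha-1)L^2$, one epoch of noisy SGD on uniformly shuffled data is $(\alpha,\varepsilon)$-RDP with*
$$\varepsilon=\frac{4\alpha L^2}{\sigma^2}\Big(2\gamma\beta+\frac{1+\log n}{n}\Big).$$

This contains both cases of proposition 3.1 of [5]:

- for $\gamma\sim\frac1{\beta n}$, we find the same rate $\varepsilon\sim\frac{4\alpha L^2}{\sigma^2}\frac{\log n}n$;
- for $\gamma\sim\frac1{\beta\sqrt n}$, we find $\varepsilon\sim\frac{8\alpha L^2}{\sigma^2\sqrt n}$, where [5] has $\frac{4\alpha L^2}{\sigma^2}\frac{\log n}{\sqrt n}$.

### 3.4 General Maps and Noise

The abstract theorem of [5] allows any noise distributions and any budgets $a_k$. A step with $a_k=0$ cannot pay the interest, which must then be added to the balance, so the translation becomes recursive. The resulting sequence is the interpolated process of [6], and we claim no novelty for it. The only saving here is that its history determines the original run, so that lemma 1.1 applies as it stands.

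**Theorem 3.2** (theorem 3.5 of [5])**.** *Let $N_k\sim\zeta_k$ be independent. From a common starting point, let*
$$X_k=\psi_k(X_{k-1})+N_k,\qquad X'_k=\psi'_k(X'_{k-1})+N_k,$$
*where $\sup_x\|\psi_k(x)-\psi'_k(x)\|\le s_k$ and one of $\psi_k,\psi'_k$ is $C$-Lipschitz, for some $C\ge 0$. Let $a_k\ge0$ and $z_k\ge0$ satisfy $z_0=0$ and $z_k=Cz_{k-1}+s_k-a_k$. Then*
$$D^{(z_n)}_\alpha(X_n\|X'_n)\le\sum_{k=1}^nR_\alpha(\zeta_k,a_k).$$

*Proof.* Let $\lambda_k:=z_k/(z_k+a_k)$, with $0/0=0$. Set $Y_0:=X_0$ and
$$v_k:=\psi_k(X_{k-1})-\psi'_k(Y_{k-1}),\qquad Y_k:=X_k-\lambda_kv_k .$$
Solved for $X_k$, these relations express $X_{k-1}$ and $v_k$ as functions of $Y_0,\dots,Y_{k-1}$. For any values of the $Y$'s, induction gives
$$\|v_k\|\le Cz_{k-1}+s_k=z_k+a_k,\qquad\|X_k-Y_k\|\le z_k .$$
Now $Y_k=\psi'_k(Y_{k-1})+(1-\lambda_k)v_k+N_k$, which is the update of $X'$ up to a term of norm at most $a_k$. Lemma 1.1 bounds $D_\alpha(Y_n\|X'_n)$ by the stated sum, and $Y_n$ is within $z_n$ of $X_n$. □

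### 3.5 Comparison of Proofs

Table 1 lists what each method needs in order to reach theorem 3.1. All of them end with a choice of scalar weights.

| method | object introduced | control of the shift | divergence tool |
|---|---|---|---|
| shifted divergences [8, 5] | infimum over a $W_\infty$ ball | Lipschitz lemma, then induction | shift reduction lemma |
| interpolation [1, 6] | third process, built recursively from both dynamics | induction on a coupled distance | adapted composition rule |
| section 3.2 | $\theta_{t+j}+\gamma w_jg$, from a single run | none, the shift is explicit | ordinary composition |

Table 1: Ingredients of the proofs of theorem 3.1.

The simplification comes from the form of the gradient step. Earlier proofs retain only its Lipschitz constant, so they must follow a displacement whose direction changes with the noise. We use that the step is the identity plus a $\gamma\beta$-Lipschitz map. The identity preserves the direction of the displacement, and the remainder is charged at once to the current noise. For $C=1+\gamma\beta$ this loses nothing. It does not give the better constant $C\le1$ available for convex losses, for which one should use theorem 3.2.

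## Conclusion

For smooth non-convex losses, the amplification bound of [5] is the composition theorem for Gaussian mechanisms, applied after a translation of the iterates. The proof needs no coupling and no shifted divergence, and it exhibits a full trajectory that is as private as the bound on the last iterate. We do not know whether an equally explicit change of variables exists in the convex case.

## A Missing Proofs

### A.1 Proof of Lemma 1.1

*Proof.* We may assume that the sum is finite. Given the same history, the distributions of $U_k$ and $U'_k$ are translates of $\zeta_k$ by vectors at most $a_k$ apart. The first thus has a density $r_k$ with respect to the second, and the integral of $r_k^\alpha$ against the second is at most $e^{(\alpha-1)R_\alpha(\zeta_k,a_k)}$.

The density between the two trajectories is $r_1\cdots r_n$. Integrating its $\alpha$-th power from the last coordinate to the first gives the second inequality. The density between the last coordinates is a conditional expectation of this product, so Jensen's inequality gives the first. □

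### A.2 Proof of Proposition 3.1

*Proof.* We average over the position as in [8, 5]. Let $\Delta$ be the divergence between the two outputs, and $\varepsilon_m:=2\alpha L^2\kappa_m/\sigma^2$. Since $\kappa_m\le1$, we have $(\alpha-1)\varepsilon_m\le1$. Publishing the permutation can only increase the divergence. By theorem 3.1 and the inequality $e^u\le1+2u$ on $[0,1]$,
$$e^{(\alpha-1)\Delta}\le\frac1n\sum_{m=1}^ne^{(\alpha-1)\varepsilon_m}\le1+\frac{2(\alpha-1)}n\sum_{m=1}^n\varepsilon_m .$$
Hence $\Delta\le\frac{4\alpha L^2}{\sigma^2n}\sum_m\kappa_m$. Finally,
$$\kappa_m=(1-C^{-2})+\frac1{C^2+C^4+\dots+C^{2m}}\le2\gamma\beta+\frac1m ,$$
and $\sum_{m\le n}1/m\le1+\log n$. □
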